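# OPTIMIZER MEMORY DETERMINES THE WORST-CASE SHORT-HORIZON BIAS IN CONVEX STOCHASTIC META-OPTIMIZATION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Hyperparameters tuned for the loss a few steps ahead can be very poor in the long run. Wu et al. (2018) named this effect short-horizon bias and argued that it is a fundamental obstacle to meta-optimization. We show that on smooth convex problems with bounded gradient variance, its worst-case size is set by the memory of the optimizer being tuned. Suppose the learning rate, the weight decay and the gain on a momentum buffer exactly minimize the expected loss one step ahead, while the buffer's decay is prescribed. If the buffer effectively averages $N$ gradients, the worst-case excess loss after $T$ steps is $\Theta(\min\{N^{-1/2},T^{-1/3}\})$ for fixed problem constants. For offline tuning the lower bound holds on a two-dimensional noisy quadratic, where greedy learning rate and momentum also have loss $\Omega(T^{-1/3})$. With buffer decay $t/(t+1)$, the same one-step meta-objective attains the optimal accelerated stochastic rate at every step. No longer horizon improves this worst case by more than an absolute constant. We extend the upper bound to learned preconditioners and, with logarithmically many buffers, to strongly convex problems. All rates count training steps and exclude the cost of the meta-optimization.

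## 1 INTRODUCTION

Meta-optimization chooses hyperparameters by unrolling training and minimizing the resulting loss. Long unrolls are expensive, so short ones are used. Wu et al. (2018) showed what this can cost. Their greedy (one-step) schedule is optimal on a quadratic that is deterministic or spherical. When noise and ill-conditioning are both present, it collapses the learning rate and progress along flat directions nearly stops. They asked whether preconditioning or variance reduction could return training to one of the two benign cases. Much later work has instead made long unrolls cheaper or more stable (Metz et al., 2019; Vicol et al., 2021).

We keep the noise, the ill-conditioning and the one-step meta-objective, and vary the optimizer. The deciding quantity turns out to be the number $N$ of gradients that the optimizer's buffers effectively average. The table summarizes our results for smooth convex losses, with the smoothness, noise level and size of the minimizer held fixed. In the last four rows the buffer is $m_t=\beta_tm_{t-1}+g_t$, and the tuned quantities are the learning rate, the weight decay and the gain on $m_t$.

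| Optimizer, tuned exactly at horizon one | Memory $N$ | Worst-case excess loss |
|---|---|---|
| Learning rate and momentum (Wu et al., 2018) | – | $\Omega(T^{-1/3})$ |
| Constant $\beta_t<1$ | $\Theta(1)$ | $\Theta(T^{-1/3})$ |
| $\beta_t=1-(t+1)^{-p}$, $0\le p\le 2/3$ | $\Theta(T^p)$ | $\Theta(T^{-1/3})$ |
| $\beta_t=1-(t+1)^{-p}$, $2/3\le p\le 1$ | $\Theta(T^p)$ | $\Theta(T^{-p/2})$ |
| $\beta_t=t/(t+1)$ | $\Theta(T)$ | $\Theta(T^{-1/2})$, optimal |

Memory shorter than $T^{2/3}$ therefore does not change the rate. Memory proportional to $T$ is necessary and sufficient for the rate of full-horizon tuning. Letting the meta-optimizer tune the momentum is no substitute, because on our hard instance it chooses to forget.

Section 2 establishes this law, with upper and lower bounds for a general class of linear optimizers. Section 3 studies long memory and obtains the optimal dependence on the problem constants. Like Wu et al., we idealize the meta-optimizer in order to isolate the bias of the meta-objective. Our optimality statements concern the worst case over a problem class. We do not claim that greedy tuning matches the best schedule on each instance.

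## 2 THE MEMORY LAW

### 2.1 BACKGROUND

Greedy learning rates for noisy quadratics go back to Schaul et al. (2013), and Wu et al. (2018) added momentum. Collins-Woodfin et al. (2024) proved that the greedy learning rate can be arbitrarily slower than a fixed one on anisotropic least squares. Fahy et al. (2024) train heavy-ball parameters greedily on a set of tasks. Their guarantees use exact gradients and come from comparison with gradient descent.

With exact gradients, greedy search over a suitable subspace is known to be optimal. Nemirovski (1982) obtained acceleration by searching along the displacement from the initial point and a weighted sum of past gradients. Narkiss & Zibulevsky (2005) developed this into SESOP. Drori & Taylor (2020) showed that one three-dimensional search is optimal for both smooth and nonsmooth problems. In the stochastic setting, Richardson et al. (2016) use subspace search to speed up training, and Taylor & Bach (2019) use idealized searches to design fixed-step methods.

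Our upper bounds apply Nemirovski's orthogonality argument to random vectors, and that argument is not new. The contributions here are its consequences for stochastic meta-optimization, the lower bound, and the resulting sharp dependence on memory.

### 2.2 ANALYSIS

#### 2.2.1 Notation

For square-integrable random vectors, write $\langle x,y\rangle=\mathbb E[x^\top y]$ and $\|x\|^2=\langle x,x\rangle$. Orthogonality refers to this inner product. For deterministic weight vectors, $|w|_p$ is the $\ell^p$ norm. At the iterate $\theta_t$, the true gradient is $r_t=\nabla f(\theta_t)$ and the observed gradient is $g_t=r_t+\xi_t$. We normalize $\min f=0$ and write $\delta_t=\mathbb E f(\theta_t)$.

#### 2.2.2 Problem formulation

**Problems.** The loss $f$ may be random, which covers meta-training on a task distribution. Let $\mathcal F_t$ contain the task, the initialization and all randomness before $g_t$ is drawn. The class $\mathcal C(L,\sigma,D)$ consists of the problems, in any dimension, such that:

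- $f$ is convex with $L$-Lipschitz gradient, and has a minimizer $\theta^*$ with $\|\theta^*\|\le D$;
- $\mathbb E[\xi_t\mid\mathcal F_t]=0$ and $\|\xi_t\|\le\sigma$;
- $\langle r_0,\theta_0\rangle=0$.

The last condition holds if $\theta_0=0$, or if the scale of the initialization is itself tuned greedily.

**Optimizers.** A *linear optimizer* is a fixed sequence of subspaces $W_t\subseteq\mathbb R^t$, with $W_0=\{0\}$, that has two properties:

1. For $t\ge1$, $(0,\dots,0,1)\in W_t$. That is, the learning rate is tunable.
2. Deleting the last entry of a vector in $W_{t+1}$ leaves a vector in $W_t$. That is, what has been forgotten cannot be recovered.

Its update is
$$\theta_{t+1}=(1-\lambda_t)\theta_t+\sum_{s=0}^tw_sg_s,\qquad \lambda_t\in\mathbb R,\quad w\in W_{t+1}.\tag{1}$$
Any set of buffers updated by a prescribed linear recursion with scalar coefficients gives such an optimizer. The hyperparameters are then the weight decay, the learning rate and one gain per buffer. Their signs are unrestricted.

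**Meta-optimizers.** The *offline* greedy meta-optimizer chooses deterministic hyperparameters for step $t$ to minimize $\mathbb E f(\theta_{t+1})$, with earlier steps frozen. This is the greedy notion of Wu et al. It produces one schedule for the whole task distribution by solving a convex problem at each step. The *online* one chooses $\mathcal F_t$-measurable hyperparameters to minimize $\mathbb E[f(\theta_{t+1})\mid\mathcal F_t]$. We assume throughout that these minima are attained and that the iterates are square-integrable. "Greedy" refers to either version.

#### 2.2.3 Memory and the worst-case rate

Define the *memory* of a linear optimizer by
$$N_T=\max_{1\le t\le T}\ \max_{0\ne w\in W_t}\frac{|w|_1^2}{|w|_2^2}.$$
Let $N_T^+$ be the same maximum over nonnegative $w$. Then $1\le N_T^+\le N_T\le T$.

**Theorem 1** (Memory law). *Fix a linear optimizer, $T\ge1$ and $L,\sigma,D>0$. On every problem in $\mathcal C(L,\sigma,D)$, greedy tuning gives*
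$$\delta_T\le\min\left\{\frac{\sigma D+2LD^2}{\sqrt{N_T^+}},\ \ 2\Big(\frac{L\sigma^2D^4}{T}\Big)^{1/3}+\frac{8LD^2}{T}\right\}.\tag{2}$$
*On some quadratic problem in the class, depending on $T$ and $N_T$, it gives*
$$\delta_T\ge\frac1{100}\min\left\{\frac{\sigma D}{\sqrt{N_T}},\ \Big(\frac{L\sigma^2D^4}{T}\Big)^{1/3},\ LD^2\right\}.\tag{3}$$
*For offline tuning this problem is two-dimensional with i.i.d. Gaussian noise. The bound (3) also holds if $\lambda_t$ is fixed at zero.*

In particular, whenever $N_T\le KN_T^+$,
$$\sup_{\mathcal C(L,\sigma,D)}\delta_T=\Theta\big(\min\{N_T^{-1/2},\,T^{-1/3}\}\big),$$
with constants depending only on $L,\sigma,D,K$. This covers the usual buffers (Appendix A.4):

- A window of the last $n$ gradients has $N_T=N_T^+=\min\{n,T\}$.
- One buffer $m_t=\beta_tm_{t-1}+g_t$ with any $\beta_t\ge0$ has $N_T=N_T^+$. For constant $\beta\in(0,1)$ the memory tends to $2/(1-\beta)$, which is 20 at $\beta=0.9$.
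- A fixed finite bank of exponential moving averages has bounded memory, so its rate is exactly $T^{-1/3}$.

The mechanism is as follows. A greedy step leaves the next gradient orthogonal to the buffers. A buffer with weights $w\ge0$ therefore grows like a random walk, to size about $\sigma|w|_2$. A persistent slope $a$ along a flat direction would add $a|w|_1$ to it. So no slope much larger than $\sigma/\sqrt N$ can persist. The lower bound shows that a smaller slope can: small fluctuations along a stiff direction restore orthogonality, and the optimizer barely moves.

#### 2.2.4 Tuned momentum

In SGD with momentum, the velocity depends on past hyperparameters, so Theorem 1 does not apply directly. The meta-optimizer could in principle use the velocity to build a long memory. The next result shows that in the worst case it does not.

**Theorem 2** (Greedy learning rate and momentum). *Let $\theta_{t+1}=\theta_t-\alpha_tg_t+\mu_t(\theta_t-\theta_{t-1})$ with $\theta_{-1}=\theta_0$, and tune $(\alpha_t,\mu_t)$ greedily. Then the lower bound of Theorem 1 holds with $N_T$ replaced by 5. It still holds if a greedily tuned weight decay is added.*

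## 3 META-OPTIMIZATION WITH LONG MEMORY

### 3.1 BACKGROUND

The optimal rate for smooth stochastic convex optimization is $LD^2/T^2+\sigma D/\sqrt T$ (Lan, 2012). Specially designed methods approach or attain it with little prior knowledge (Kreisler et al., 2024; Ji & Lan, 2026). They do not need access to the expected loss, as a greedy meta-optimizer does. Our question is whether the one-step meta-objective selects an optimal method unaided.

We use the update
$$m_t=\frac{t}{t+1}m_{t-1}+g_t,\qquad \theta_{t+1}=(1-\lambda_t)\theta_t-\alpha_tg_t-\nu_tm_t.\tag{4}$$
This is quasi-hyperbolic momentum (Ma & Yarats, 2019) with weight decay and a growing memory. Its search directions are essentially Nemirovski's.

### 3.2 OFFLINE AND ONLINE META-OPTIMIZATION

**Theorem 3** (One step of lookahead is enough). *Tune $(\lambda_t,\alpha_t,\nu_t)$ in (4) greedily. On every problem in $\mathcal C(L,\sigma,D)$ and for every $T\ge1$,*
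$$\delta_T\le\frac{8LD^2}{T^2}+\frac{2\sigma D}{\sqrt T}.\tag{5}$$

*(a) If the noise only satisfies $\|\xi_t\|^2\le\sigma^2+\rho\delta_t$, then (5) holds with $4\rho D^2/T$ added.*

*(b) Let $\alpha_t$ and $\nu_t$ range over a linear space $\mathcal P$ of matrices. Then for every symmetric positive definite $P\in\mathcal P$ simultaneously, (5) holds with the constants $L,\sigma,D$ of the preconditioned problem $x\mapsto f(P^{1/2}x)$.*

Part (a) allows noise that grows with the loss, as in mini-batch least squares. Part (b) says, for example, that greedy per-layer gains inherit the accelerated guarantee of the best per-layer preconditioner.

The next statement is a standard type of lower bound. We include it because it must cover hyperparameters chosen with full knowledge of the problem.

**Proposition 4** (No horizon does better). *Fix $T,L,\sigma,D$. Suppose that, from $\theta_0=0$, a method keeps each $\theta_t$ in the span of $g_0,\dots,g_{t-1}$, with coefficients chosen in any way. Then on some quadratic problem in $\mathcal C(L,\sigma,D)$,*
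$$\delta_T\ge\max\Big\{\frac{3LD^2}{32(T+1)^2},\ \frac14\min\Big\{\frac{\sigma D}{\sqrt T},LD^2\Big\}\Big\}.$$

Greedy tuning also gives $\delta_T\le\delta_0\le LD^2/2$. Hence its worst case on (4) is within an absolute constant of that of any method with scalar hyperparameters, tuned over any horizon.

For strongly convex losses we keep one buffer per time scale. Let $s_j=2^j\lfloor t/2^j\rfloor$. The *dyadic optimizer* chooses $\theta_{t+1}$ as a linear combination of
$$\theta_{s_j}\quad\text{and}\quad\sum_{i=s_j}^t(i-s_j+1)g_i,\qquad j=0,1,2,\dots$$
There are $O(\log(t+2))$ distinct vectors in this list. Dyadic blocks were used for deterministic conjugate gradients by Karimi & Vavasis (2012). See also Kuruzov et al. (2026) on deterministic subspace search without the strong convexity parameter.

**Theorem 5** (Strongly convex losses). *Suppose a problem in $\mathcal C(L,\sigma,D)$ has $h$-strongly convex losses, and let $\kappa=L/h$. Greedy tuning of the dyadic optimizer gives, for every $T\ge1$,*
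$$\delta_T\le\delta_0\exp\Big(1-\frac{T}{64\sqrt\kappa}\Big)+\frac{384\,\sigma^2}{hT}.$$

This has the form of the optimal rate of multistage accelerated methods (Ghadimi & Lan, 2013; Aybat et al., 2019). Our proof borrows their stages, but the optimizer itself never restarts.

### 3.3 INEXACT AND SHARED HYPERPARAMETERS

Exact minimization is not essential. Accuracy polynomial in $1/T$ is enough.

**Proposition 6** (Inexact meta-optimization). *If each offline one-step problem for (4) is solved to within $\zeta$ of its minimum value, then on $\mathcal C(L,\sigma,D)$,*
$$\delta_T\le\frac{8LD^2}{T^2}+\frac{4\sigma D}{\sqrt T}+9D\sqrt{L\zeta}+(T+2)\zeta.$$

Learned optimizers usually share their weights across steps and are often trained by truncated backpropagation. Let $\phi_t$ be any square-integrable function of the history up to $g_t$, such as the output of a recurrent network. With $G_t=\sum_{s\le t}g_s$ and $\theta_0=0$, consider
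$$\theta_{t+1}=(1-\lambda)\theta_t+c\,\phi_t-\nu G_t.$$
With truncation length one, the meta-gradient of $\sum_{t=1}^T\delta_t$ in $(\lambda,c,\nu)$ is
$$\sum_{t=0}^{T-1}\big(-\langle r_{t+1},\theta_t\rangle,\ \langle r_{t+1},\phi_t\rangle,\ -\langle r_{t+1},G_t\rangle\big).\tag{6}$$

**Theorem 7** (Fixed points of truncated meta-training). *If (6) vanishes on a problem in $\mathcal C(L,\sigma,D)$, then*
$$\frac1{T+1}\sum_{t=0}^T\delta_t\le\frac{\sigma D}{\sqrt{T+1}}+\frac{2LD^2}{T+1}.$$

Every fixed point thus has the optimal order in $T$, whatever the network computes. We do not prove that meta-training reaches one. Related correlations with the gradient sum underlie the step size tuners of Carmon & Hinder (2022) and Cutkosky et al. (2023).

## 4 CONCLUSION

For smooth convex problems and the usual linear buffers, the worst-case rate of exact one-step meta-optimization is $\min\{N^{-1/2},T^{-1/3}\}$. Greedy learning rate and momentum are polynomially suboptimal. Adding a buffer whose memory grows with the run, and tuning its gain together with the learning rate and weight decay, makes the same meta-objective minimax optimal up to a constant. This suggests a design rule: let the meta-optimizer decide how strongly a buffer is read, and prescribe how quickly it forgets.

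We report no experiments. Whether the rule helps with nonconvex neural net losses, at an affordable meta-optimization cost, is open.

## A PROOFS OF THEOREMS

Section A.1 collects the consequences of greedy tuning. Sections A.2–A.4 prove the results of Section 2, and A.5–A.9 those of Section 3. Write $u_t=\|r_t\|^2$ and $\Delta_t=\delta_t-\delta_{t+1}$. We use three elementary facts:

- The noise $\xi_t$ is orthogonal to every $\mathcal F_t$-measurable vector.
- Smoothness gives $u_t\le2L\delta_t$.
- For nonnegative numbers, $X^2\le A^2+BX$ implies $X\le A+B$.

### A.1 ORTHOGONALITY

Let $M_t=\{\sum_{s<t}w_sg_s:w\in W_t\}$. For $x\in M_{t+1}$ and real $c,\alpha$, the points $\theta_{t+1}+cx$, $(1+c)\theta_{t+1}$ and $\theta_t-\alpha g_t$ are admissible for either meta-optimizer. None has expected loss below $\delta_{t+1}$. Differentiating at $c=0$, which smoothness permits, we get for all $t\ge0$:

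- **(G1)** $r_t\perp M_t$;
- **(G2)** $r_t\perp\theta_t$;
- **(G3)** $\delta_{t+1}\le\inf_\alpha\mathbb E f(\theta_t-\alpha g_t)$.

At $t=0$, (G1) is vacuous and (G2) is assumed. By (G3), $\delta_t$ is nonincreasing. By (G2) and convexity, $\delta_0\le\mathbb E f(0)\le LD^2/2$.

**Lemma 8.** *For every $w\in W_t$,*
$$\Big\|\sum_{s<t}w_sg_s\Big\|^2=\sum_{s<t}w_s^2\|g_s\|^2.\tag{7}$$
*If also $w\ge0$, then*
$$\Big(\sum_{s<t}w_s\delta_s\Big)^2\le D^2\sum_{s<t}w_s^2\|g_s\|^2.\tag{8}$$

*Proof.* By property 2 of a linear optimizer, each partial sum $Z_s=\sum_{i<s}w_ig_i$ lies in $M_s$. It is $\mathcal F_s$-measurable, so (G1) gives $\langle g_s,Z_s\rangle=\langle r_s,Z_s\rangle=0$. This proves (7), using only (G1). Convexity and (G2) give
$$\delta_s\le\langle r_s,\theta_s-\theta^*\rangle=-\langle r_s,\theta^*\rangle=-\langle g_s,\theta^*\rangle.\tag{9}$$
Sum with weights $w_s$, then apply Cauchy–Schwarz and (7). ∎

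Smoothness gives $\mathbb E f(\theta_t-\alpha g_t)\le\delta_t-\alpha u_t+\frac L2\alpha^2\|g_t\|^2$, where $\|g_t\|^2=u_t+\|\xi_t\|^2$. So (G3) implies, with $0/0=0$,
$$\Delta_t\ge\frac{u_t^2}{2L(u_t+\|\xi_t\|^2)}\ge\frac{u_t-\|\xi_t\|^2}{2L},\qquad\text{hence}\qquad\|g_t\|^2\le2\|\xi_t\|^2+2L\Delta_t.\tag{10}$$

### A.2 UPPER BOUND IN THEOREM 1

Take $w\ge0$ attaining $N_T^+$, and let $X=\sum_sw_s\delta_s\ge|w|_1\delta_T$. Since $\|g_s\|^2\le\sigma^2+2L\delta_s$, (8) gives
$$X^2\le D^2\sigma^2|w|_2^2+2LD^2|w|_\infty X.$$
Thus $X\le(\sigma D+2LD^2)|w|_2$, which is the first bound in (2).

For the second, assume $\delta_T>0$. By (9), $u_t\ge\delta_t^2/D^2$. Then (10) gives
$$\Delta_t\ge\min\Big\{\frac{\delta_t^2}{4LD^2},\ \frac{\delta_t^4}{4L\sigma^2D^4}\Big\}.$$
When the first term is the minimum, $1/\delta_t$ increases by at least $1/(4LD^2)$. Otherwise $1/\delta_t^3$ increases by at least $3/(4L\sigma^2D^4)$. Neither quantity ever decreases, and one of the two cases occurs at least $T/2$ times. So $\delta_T\le8LD^2/T$ or $\delta_T^3\le8L\sigma^2D^4/(3T)$. ∎

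### A.3 LOWER BOUNDS IN THEOREMS 1 AND 2

#### A.3.1 The instance

Measure $\theta$ in units of $\sigma/L$ and $f$ in units of $\sigma^2/L$, so that $L=\sigma=1$. Let $N=N_T$ for Theorem 1 and $N=5$ for Theorem 2. Set
$$\eta=\frac D{\sqrt2},\qquad a=\min\Big\{\frac1{8\sqrt N},\ \Big(\frac\eta{64T}\Big)^{1/3},\ \frac\eta{16}\Big\},\qquad\varepsilon=\frac a\eta.$$
Take
$$f(x,y)=\tfrac12(x-\eta)^2+\tfrac\varepsilon2(y-\eta)^2,\qquad\theta_0=(\eta,0),$$
with independent standard Gaussian noise in the first coordinate only. Here $r_0=(0,-a)\perp\theta_0$, so the problem is in $\mathcal C(1,1,D)$.

Consider offline tuning. Every iterate and gradient has a deterministic second coordinate, so we work in the Hilbert space of such random vectors. Let $e_1,e_2$ be the constant coordinate vectors and $\Pi$ the orthogonal projection onto their span. Then $\Pi\xi_t=0$, and the Hessian acts by
$$Hv=v-(1-\varepsilon)\langle v,e_2\rangle e_2.\tag{11}$$
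Put $y_t=\langle\theta_t,e_2\rangle$. We show by induction that, for $t\le T$,
$$u_t\le4a^2,\qquad0\le y_t\le8a^3t.\tag{12}$$
This holds at $t=0$. Suppose it holds up to some $t<T$. Then $y_t\le\eta/8$. The first coordinate of $\theta_t-\eta e_1$ equals that of $r_t$, so
$$\|\theta_t-\eta e_1\|\le2a+\eta/8\le\eta/4.\tag{13}$$
Let $S$ be the space of admissible increments at step $t$. It is $\operatorname{span}\{\theta_t\}+M_{t+1}$ with weight decay, and $M_{t+1}$ without. Let $\pi$ be the projection of $e_2$ onto $S$, and put $\chi=\|\pi\|^2$.

#### A.3.2 The search space stays away from the flat direction

Let $m=\sum_sw_sg_s\in M_{t+1}$. Since $\|g_s\|\ge1$, (7) gives $\|m\|\ge|w|_2$. Also $\|\Pi g_s\|=\|\Pi r_s\|\le2a$. Therefore
$$\|\Pi m\|\le2a|w|_1\le2a\sqrt N\,\|m\|\le\tfrac14\|m\|.\tag{14}$$
Now let $x=c\theta_t+m$ and $R^2=c^2\eta^2+\|m\|^2$. By (14),
$$\|c\eta e_1+m\|^2\ge R^2-\tfrac12|c|\eta\|m\|\ge\tfrac34R^2.$$
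Together with (13) and (14), this yields
$$\|x\|\ge\Big(\frac{\sqrt3}2-\frac14\Big)R\ge0.6R,\qquad|\langle x,e_2\rangle|\le\frac{|c|\eta+\|m\|}4\le\frac{\sqrt2}4R.$$
Hence $\chi=\sup_{0\ne x\in S}\langle x,e_2\rangle^2/\|x\|^2\le1/2$.

#### A.3.3 The greedy step in closed form

Let $q=u_t/(1+u_t)$ and $b=-\langle g_t,e_2\rangle=\varepsilon(\eta-y_t)\in[0,a]$.

Every element of $S$ is a multiple of $g_t$ plus an $\mathcal F_t$-measurable vector orthogonal to $r_t$. This follows from (G1), together with (G2) when weight decay is present. Such a vector is also orthogonal to $g_t$. Moreover $g_t\in S$ and $\langle r_t-qg_t,g_t\rangle=0$. So the projection of $r_t$ onto $S$ is $qg_t$.

Let $v=\theta_{t+1}-\theta_t\in S$ and $z=(1-\varepsilon)\langle v,e_2\rangle$. By (11), $r_{t+1}=r_t+v-ze_2$. Greedy tuning makes $r_{t+1}\perp S$. Projecting onto $S$ gives
$$v=-qg_t+z\pi,\qquad r_{t+1}=(r_t-qg_t)-z(e_2-\pi).\tag{15}$$
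Pair the first identity with $e_2$ and solve for $\langle v,e_2\rangle$:
$$0\le z\le y_{t+1}-y_t=\frac{qb}{1-(1-\varepsilon)\chi}\le\frac{qa}{1-\chi}\le2qa\le8a^3.\tag{16}$$
For the second identity, we have $\|r_t-qg_t\|^2=q$, $\langle r_t-qg_t,e_2-\pi\rangle=-(1-q)b$ and $\|e_2-\pi\|^2=1-\chi$. Thus
$$u_{t+1}=q+2z(1-q)b+z^2(1-\chi)\le q+4q(1-q)a^2+2q^2a^2\le q(1+4a^2).$$
Since $q\le4a^2/(1+4a^2)$, we get $u_{t+1}\le4a^2$. This completes the induction.

It follows that $y_T\le\eta/8$, so
$$\delta_T\ge\frac\varepsilon2\Big(\frac{7\eta}8\Big)^2\ge\frac{a\eta}3\ge\frac1{96}\min\Big\{\frac D{\sqrt N},\ \frac{D^{4/3}}{T^{1/3}},\ D^2\Big\}.$$
Restoring the units gives (3).

#### A.3.4 Tuned momentum

For Theorem 2, replace $M_{t+1}$ by $\operatorname{span}\{g_t,v_t\}$, where $v_t=\theta_t-\theta_{t-1}$. The velocity $v_t$ is $\mathcal F_t$-measurable. It is orthogonal to $r_t$ because it lies in the previous space of increments. So A.3.3 applies unchanged, and only (14) needs a new proof.

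Add $\|\Pi v_t\|\le4a\|v_t\|$ to the induction hypothesis. It holds for $v_0=0$. Since $v_t\perp g_t$ and $\|\Pi g_t\|\le2a\|g_t\|$, every $m\in\operatorname{span}\{g_t,v_t\}$ satisfies
$$\|\Pi m\|\le\sqrt{4+16}\;a\|m\|=2a\sqrt5\,\|m\|\le\tfrac14\|m\|.$$
This replaces (14). To propagate the added hypothesis, note that $\|z\pi\|\le\sqrt2\,qa$ by (16). Then (15) gives
$$\|\Pi v_{t+1}\|\le(2+\sqrt2)qa,\qquad\|v_{t+1}\|\ge q(1-\sqrt2a).$$
As $a\le1/(8\sqrt5)$, these imply $\|\Pi v_{t+1}\|\le4a\|v_{t+1}\|$.

#### A.3.5 Online tuning

Add $T$ coordinates of curvature one, with optimum and initial value zero. Replace the noise by $\xi_t=\pm e_{t+3}$ for $t<T$, with independent uniform signs. Changing the sign of $\xi_t$ reflects one coordinate. This reflection preserves $f$ and fixes $r_t$, $\theta_t$ and all earlier vectors. So for any hyperparameters the next loss does not depend on the sign, and online tuning minimizes the loss along each sample path.

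On each path, $\xi_t$ is a Euclidean unit vector orthogonal to $e_1,e_2,r_t,\theta_t$ and all earlier vectors, and (11) holds. The argument above, including (7), therefore applies pathwise with the Euclidean inner product. In (13), "the first coordinate" now means all coordinates of curvature one. ∎

### A.4 MEMORY OF THE EXAMPLES

The window case is Cauchy–Schwarz.

For one buffer, $W_{t+1}$ is spanned by the last coordinate vector and by $(w',0)$, where $w'\ge0$ lists the weights of $\beta_tm_{t-1}$. By Cauchy–Schwarz, the largest ratio on this space is $1+|w'|_1^2/|w'|_2^2$, or 1 if $w'=0$. It is attained at nonnegative weights. For constant $\beta\in(0,1)$ it increases to $1+(1+\beta)/(1-\beta)$.

For $\beta_t=1-(t+1)^{-p}$ with $0<p\le1$, the weights are at most 1 and sum to at most $(t+1)^p$. The most recent $\Omega(t^p)$ of them exceed a positive constant. So the ratio is $\Theta(t^p)$.

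For a bank with $k$ distinct decay rates in $(0,1)$, index the weights by age. They are truncations of sequences in a fixed $(k+1)$-dimensional subspace of $\ell^1$. By the Vandermonde determinant, the first $k+1$ entries determine such a sequence. Equivalence of norms then bounds $|w|_1/|w|_2$ uniformly in $t$.

### A.5 PROOF OF THEOREM 3

In (4), $(t+1)m_t=\sum_{s\le t}(s+1)g_s$. So Lemma 8 applies with $w_s=s+1$ for $s<T$. Put
$$X=\sum_{s<T}w_s\delta_s,\qquad A=\sum_{s<T}w_s=\frac{T(T+1)}2,\qquad Q=\sum_{s<T}w_s^2\le\frac{4A^2}{3T}.$$
Summation by parts gives
$$\sum_{s<T}w_s^2\Delta_s=\sum_{s<T}(2s+1)\delta_s-T^2\delta_T\le2X.\tag{17}$$
Combine (8), (10) and (17) with $\|\xi_s\|^2\le\sigma^2+\rho\delta_s$:
$$X^2\le D^2\big(2\sigma^2Q+(4L+2\rho T)X\big).$$
Hence $X\le\sigma D\sqrt{2Q}+(4L+2\rho T)D^2$. Since $\delta_T\le X/A$, this proves (a). Taking $\rho=0$ gives (5).

For (b), use the variables $\tilde\theta=P^{-1/2}\theta$, in which gradients are multiplied by $P^{1/2}$. The direction $Pm_t$ is admissible, so $\langle\tilde r_{t+1},\tilde m_t\rangle=\langle r_{t+1},Pm_t\rangle=0$. This is the only part of (G1) used above. Property (G2) is invariant under the change of variables. Property (G3) holds because $\theta_t-\alpha Pg_t$ is admissible. The same proof therefore applies. ∎

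### A.6 PROOF OF PROPOSITION 4

The first term is Theorem 2.1.7 of Nesterov (2004). It provides a convex quadratic with $L$-Lipschitz gradient and $|\theta^*|=D$ on which every such method with exact gradients has $\delta_T\ge3LD^2/(32(T+1)^2)$.

For the second, take $f(\theta)=\frac h2|\theta-De_1|^2$ on $\mathbb R^{T+1}$ and $\xi_t=\pm\sigma e_{t+2}$. By induction, $\theta_T=\sum_{s<T}c_s(hDe_1-\xi_s)$ for some possibly random $c_s$. With $C=\sum_sc_s$,
$$|\theta_T-De_1|^2\ge D^2(1-hC)^2+\frac{\sigma^2C^2}T\ge\frac{D^2\sigma^2}{\sigma^2+Th^2D^2}.$$
Choosing $h=\min\{L,\sigma/(D\sqrt T)\}$ gives $\delta_T\ge hD^2/4$. ∎

### A.7 PROOF OF THEOREM 5

The scale $j=0$ supplies $\theta_t$ and $g_t$, so (G3) holds. Consider a block $[s,s+n)$, where $n$ is a power of two dividing $s$. For $s<i<s+n$, greedy tuning makes $r_i$ orthogonal to $\theta_i$, to $\theta_s$ and to $\sum_{l=s}^{i-1}(l-s+1)g_l$. Hence $\delta_i\le\langle g_i,\theta_s-\theta^*\rangle$ throughout the block.

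The proof of (5) now applies to the block, with $D^2$ replaced by $\|\theta_s-\theta^*\|^2\le2\delta_s/h$. Write $V=\sigma^2/h$. For $n\ge16\sqrt\kappa$,
$$\delta_{s+n}\le\frac{16\kappa}{n^2}\delta_s+2\sqrt{\frac{2V\delta_s}n}\le\frac{\delta_s}8+\frac{32V}n.\tag{18}$$

Let $n_0$ be the power of two in $[16\sqrt\kappa,32\sqrt\kappa)$. If $T<2n_0$, the theorem follows from $\delta_T\le\delta_0$. Otherwise let $K\ge n_0$ be the power of two with $2K\le T<4K$, and set $B=8^{-K/n_0}\delta_0$. We claim that
$$\delta_{K+n}\le B+96V/n\qquad\text{for }n=n_0,2n_0,4n_0,\dots,K.$$
For $n=n_0$, apply (18) to consecutive blocks of length $n_0$ starting from zero and sum the geometric series. To pass from $n$ to $2n$, apply (18) to the block $[K+n,K+2n)$. This gives $\delta_{K+2n}\le B+44V/n\le B+96V/(2n)$.

Therefore $\delta_T\le\delta_{2K}\le B+384V/T$. Finally, $K/n_0\ge T/(128\sqrt\kappa)$ and $\ln8>2$, so $B\le\delta_0e^{-T/(64\sqrt\kappa)}$. ∎

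### A.8 PROOF OF PROPOSITION 6

Let $\hat\theta_t$ exactly minimize the one-step problem that produced $\theta_t$, with $\hat\theta_0=\theta_0$. Let $\hat r_t$ be its gradient and put $\tau=\sqrt{2L\zeta}$. Then $\hat r_t$ is orthogonal to $M_t$, $\hat\theta_t$ and $\theta_t$. The standard inequality
$$f(x)-f(y)-\nabla f(y)^\top(x-y)\ge\frac{|\nabla f(x)-\nabla f(y)|^2}{2L}$$
for smooth convex functions gives $\|r_t-\hat r_t\|\le\tau$. The arguments for (9) and (10) now give
$$\delta_t\le-\langle g_t,\theta^*\rangle+D\tau+\zeta,\qquad\|g_t\|^2\le2\sigma^2+2L\Delta_t+\tau^2,\qquad\delta_{t+1}\le\delta_t+\zeta.$$

Use $w,X,A,Q$ from A.5 and let $Z_t=\sum_{s<t}w_sg_s$. Since $\langle g_t,Z_t\rangle\le\tau\|Z_t\|$,
$$\|Z_{t+1}\|^2\le(\|Z_t\|+w_t\tau)^2+w_t^2\|g_t\|^2.$$
By induction, $\|Z_T\|\le\tau A+(\sum_sw_s^2\|g_s\|^2)^{1/2}$. With (17) and $\sqrt Q\le A$, we obtain
$$X\le(3D\tau+\zeta)A+\sigma D\sqrt{2Q}+2D\sqrt{LX}.$$
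The claim follows from $2D\sqrt{LX}\le X/2+2LD^2$ and $\delta_T\le X/A+T\zeta$. ∎

### A.9 PROOF OF THEOREM 7

The coefficients $(\lambda,c,\nu)$ do not depend on $t$, and $\theta_0=0$. So the vanishing of (6) gives $\sum_{t=0}^T\langle r_t,\theta_t\rangle=0$. Its third component gives $\|G_T\|^2=\sum_{t=0}^T\|g_t\|^2$.

Let $X=\sum_{t=0}^T\delta_t$. Convexity gives $X\le-\langle G_T,\theta^*\rangle$, so
$$X^2\le D^2\big((T+1)\sigma^2+2LX\big).$$
Hence $X\le\sigma D\sqrt{T+1}+2LD^2$. ∎
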